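# Mutual Information in Arbitrary Scalar Additive Noise: A Sharp Lower Bound and a Zero-One Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a real input and independent real additive noise, both arbitrarily distributed, we show that the mutual information is either finite at every signal-to-noise ratio (SNR) or infinite at almost every SNR. In the finite case it is continuous in the SNR whenever the noise has a density. The main tool is a lower bound. If the mutual information at some channel gain equals $I<\infty$, then in any interval centered at that gain, the fraction of gains where it is at most $I-t$ does not exceed $\mathrm e^5(1+I)\mathrm e^{-t}$. The factor $1+I$ has the exact order, since the mutual information can drop by $\log I-O(1)$ throughout a fixed interval of higher SNRs. The exceptional set in the zero-one law can be any countable set, and it can have Hausdorff dimension one.**

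***Index Terms*—Mutual information, non-Gaussian noise, signal-to-noise ratio, fading, projection theorems, zero-one law.**

## I. Introduction

Finiteness and continuity of mutual information as a function of the SNR were studied by Wu and Verdú [1], for Gaussian noise and for noise satisfying entropy and moment conditions. This paper asks how much of that theory remains when nothing is assumed about either distribution.

Let $X$ and $N$ be independent real random variables. We write

$$I(X,N,\mathsf{snr})=I(X;\sqrt{\mathsf{snr}}\,X+N), \tag{1}$$

$$\mathcal I(a)=I(X;aX+N),\qquad a\in\mathbb R, \tag{2}$$

and call $a$ the gain. Information is measured in nats, and $|E|$ denotes the Lebesgue measure of a set $E$. Mutual information is weakly lower semicontinuous in the joint distribution, so $\mathcal I:\mathbb R\to[0,\infty]$ is lower semicontinuous and hence measurable.

For Gaussian noise, finiteness at one positive SNR implies finiteness at all SNRs [1, Theorem 6]. The relationship between mutual information and minimum mean-square error (MMSE) [2] then gives

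$$0\le I(X,N,\mathsf{snr})-I(X,N,\mathsf{snr}')\le\frac12\log\frac{\mathsf{snr}}{\mathsf{snr}'},\qquad 0<\mathsf{snr}'\le \mathsf{snr}, \tag{3}$$

and continuity also holds at zero SNR [3]. For other noises, [1, Lemma 3] gives finiteness and continuity if $N$ has a density, $h(N)>-\infty$, and both $X$ and $N$ satisfy a generalized moment condition. Later work includes sufficient conditions for finite capacity [4] and for continuity of the MMSE [5].

In Section II we prove a substitute for (3) that holds for every input and every noise. If $\mathcal I(b)<\infty$, the average of $\mathcal I$ over any set occupying a fraction $1/L$ of an interval centered at $b$ is at least

$$\mathcal I(b)-\log(1+\mathcal I(b))-\log L-5. \tag{4}$$

In Section III we deduce the following.

- Either $I(X,N,\cdot)$ is finite everywhere, or it is infinite almost everywhere.
- In the finite case, with $X$ nonconstant, it is continuous on $[0,\infty)$ if and only if $N$ has a density.

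Section IV shows how far these results can be improved. All its examples use a bounded input and a bounded noise with a density.

- The term $\log(1+\mathcal I(b))$ in (4) is exact up to an additive constant, even when all the averaged gains exceed $b$.
- The set of positive SNRs with finite mutual information can be any prescribed countable set. It can also be a null set of Hausdorff dimension one.

The closest earlier results concern projections of planar measures, of which the law of $aX+N$ is an instance. Marstrand's theorem [6] and Kaufman's proof of it [7] show that almost every projection has maximal dimension. This principle was applied to degrees of freedom in [8], and constant-gap results outside small sets of gains were obtained for Gaussian networks in [9].

Nearest to (4) is the aligned image sets bound of Davoodi and Jafar [10]. For integer inputs of amplitude $O(\sqrt P)$ and a gain with bounded density, their argument limits the entropy loss to order $\log\log P$. It allows dependent inputs and blocks, which we do not treat. However, its error term diverges as the amplitude or resolution constraint is removed, so it does not decide finiteness. We borrow from [7], [10] the averaging of pairwise collisions over the gain. What is new in (4), to our knowledge, is that the loss is controlled by the mutual information itself, with no amplitude, resolution, moment or entropy parameter.

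## II. A Lower Bound for Arbitrary Noise

### A. Averaging over the gain

**Theorem 1.** *Let $X$ and $N$ be independent real random variables. Let $b\in\mathbb R$, $R>0$ and $L\ge1$, and let $A$ take values in $[b-R,b+R]$ with a density bounded by $L/(2R)$. Then for every $0<s<1$,*

$$\mathbb E[\mathcal I(A)]\ge(1-s)\,\mathcal I(b)-\log\frac{14\,\mathrm eL}{s}, \tag{5}$$

*where infinite values are allowed. If $\mathcal I(b)<\infty$, then*

$$\mathbb E[\mathcal I(A)]\ge \mathcal I(b)-\log(1+\mathcal I(b))-\log L-5. \tag{6}$$

*Proof:* Section II-B. ∎

The left side of (6) is the mutual information of a fading channel whose gain is known to the receiver. The bound also has an outage form.

**Corollary 1.** *If $\mathcal I(b)<\infty$, then for all $R,t>0$,*

$$\frac{\big|\{a\in[b-R,b+R]:\mathcal I(a)\le \mathcal I(b)-t\}\big|}{2R}\le \mathrm e^{5}\,(1+\mathcal I(b))\,\mathrm e^{-t}. \tag{7}$$

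*Proof:* If the set $E$ in (7) has positive measure, apply (6) with $A$ uniform on $E$ and $L=2R/|E|$. ∎

**Remark 1.** The coefficient of $\log L$ cannot be lowered. Take $X,N$ standard Gaussian, $A$ uniform on $[0,1]$, $R=b$ and $L=2b$. As $b\to\infty$, the loss $\mathcal I(b)-\mathbb E[\mathcal I(A)]$ is $\log L+O(1)$, whereas $\log(1+\mathcal I(b))=O(\log\log L)$.

### B. Proof of the lower bound

Let $P$ denote the law of $X$, and suppose for now that $N$ has a density $f$. The output $Y_a=aX+N$ has density $p_a(y)=\int f(y-ax')P(\mathrm dx')$. The information density $\imath_a=\log\frac{f(N)}{p_a(Y_a)}$ is almost surely finite and satisfies

$$\mathcal I(a)=\mathbb E[\imath_a],\qquad \mathrm e^{-\imath_a}=\int\frac{f(N+a(X-x'))}{f(N)}\,P(\mathrm dx'). \tag{8}$$

For every fixed $u$,

$$\mathbb E\left[\frac{f(N+u)}{f(N)}\right]\le1. \tag{9}$$

Hence $\mathbb E[\mathrm e^{-\imath_a}]\le1$.

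If (8) is averaged over the gain directly, every scale of the distance $|X-x'|$ contributes. We avoid this by counting each pair of input points in only one of its two orders. The next lemma shows that this costs at most a constant.

**Lemma 1.** *Let $\preceq$ be a Borel relation on $\mathbb R$, not necessarily transitive, such that $x'\preceq x$ or $x\preceq x'$ for all $x,x'$. For any probability measure $\pi$,*

$$\int\log\frac1{\pi\{x':x'\preceq x\}}\,\pi(\mathrm dx)\le\log(2\mathrm e). \tag{10}$$

*Proof:* We use the standard degree count for tournaments. Let $E$ be the set of $x$ with $\pi\{x':x'\preceq x\}\le t$. Every pair in $E\times E$ is related in at least one order, so $\pi(E)^2\le2t\,\pi(E)$. Thus $\pi(E)\le2t$, and the left side of (10) is at most $\int_0^\infty\min\{1,2\mathrm e^{-u}\}\,\mathrm du=\log(2\mathrm e)$. ∎

Write $B(x,r)=(x-r,x+r)$. We compare two points by the masses of their neighborhoods:

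$$x'\preceq x\iff P\big(B(x',r/2)\big)\le P\big(B(x,r/2)\big),\quad\text{where } r=|x-x'|. \tag{11}$$

In particular $x\preceq x$. The relation is Borel because $(x,r)\mapsto P(B(x,r))$ is lower semicontinuous. Define

$$W_a=\int_{x'\preceq X}\frac{f(N+a(X-x'))}{f(N)}\,P(\mathrm dx'),\qquad W=\int W_a\,P_A(\mathrm da). \tag{12}$$

The random variable $W$ is a function of $(X,N)$. It depends on the law of $A$ but not on $b$.

**Lemma 2.** *Under the conditions of Theorem 1, if $N$ has a density, then*

$$\mathbb E\left[\log\frac1W\right]\le\mathbb E[\mathcal I(A)]+\log(2\mathrm e), \tag{13}$$

$$\mathbb E\left[W\mathrm e^{(1-s)\imath_b}\right]\le\frac{7L}{s},\qquad 0<s<1. \tag{14}$$

*Proof:* Appendix A. ∎

*Proof of Theorem 1:* We may assume $\mathbb E[\mathcal I(A)]<\infty$. Suppose first that $N$ has a density. By Lemma 2, $0<W<\infty$ almost surely, and

$$(1-s)\,\imath_b=\log\frac1W+\log\left(W\mathrm e^{(1-s)\imath_b}\right). \tag{15}$$

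Take expectations. Applying (13) to the first term, and Jensen's inequality with (14) to the second, gives (5).

For general $N$, let $\mathcal I_\epsilon(a)=I(X;aX+N+\epsilon U)$, where $U$ is independent and uniform on $[0,1]$. Then (5) holds for $\mathcal I_\epsilon$. Data processing gives $\mathcal I_\epsilon\le \mathcal I$, and lower semicontinuity gives $\liminf_{\epsilon\downarrow0}\mathcal I_\epsilon(b)\ge \mathcal I(b)$. Therefore (5) holds for $\mathcal I$.

Finally, (6) is trivial if $\mathcal I(b)=0$. Otherwise choose $s=1/(1+\mathcal I(b))$ and use $\log(14\mathrm e^2)<5$. ∎

## III. Finiteness and Continuity

**Theorem 2.** *For independent real random variables $X$ and $N$, exactly one of the following holds:*

*a) $I(X,N,\cdot)$ is finite and locally bounded on $[0,\infty)$;*

*b) $I(X,N,\mathsf{snr})=\infty$ for Lebesgue-almost every $\mathsf{snr}>0$.*

*In case a), if $X$ is not almost surely constant, then $I(X,N,\cdot)$ is continuous on $[0,\infty)$ if and only if $N$ has a density.*

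*Proof:* The change of variable $a=\sqrt{\mathsf{snr}}$ preserves null sets in both directions. If b) fails, there is therefore a bounded set of positive measure on which $\mathcal I$ is bounded. Let $A$ be uniform on this set. As $b$ ranges over a bounded interval, Theorem 1 applies with fixed $R$ and $L$. Then (5) with $s=1/2$ proves a).

Suppose next that a) holds and $N$ has a density $f$. Keep the same $A$, and let $b$ range over a bounded interval. By (15),

$$\tfrac12\,\imath_b\le\log^+\frac1W+\log^+\left(W\mathrm e^{\imath_b/2}\right). \tag{16}$$

The first term on the right does not depend on $b$. It is integrable by (13) and $\mathbb E[W]\le1$. The second has a uniformly bounded exponential moment by (14). Since also $\mathbb E[\mathrm e^{-\imath_b}]\le1$, the family $\{\imath_b\}$ is uniformly integrable.

Let $X'$ be an independent copy of $X$. By (8),

$$\mathbb E\left|\mathrm e^{-\imath_a}-\mathrm e^{-\imath_b}\right|\le\mathbb E\,\big\|f(\cdot+(a-b)(X-X'))-f\big\|_{L^1}. \tag{17}$$

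The right side vanishes as $a\to b$, by continuity of translation in $L^1$ and bounded convergence. Thus $\imath_a\to\imath_b$ in probability, and uniform integrability yields $\mathcal I(a)\to \mathcal I(b)$.

Conversely, suppose that $\mathcal I(a)\to0$ as $a\downarrow0$. By the triangle inequality and Pinsker's inequality,

$$\mathbb E\left[\tau\big(a(X-X')\big)\right]\le\sqrt{2\,\mathcal I(a)}, \tag{18}$$

where $\tau(u)$ is the total variation distance between the laws of $N+u$ and $N$. Let $D$ have the law of $X-X'$ conditioned on being nonzero, and let $U$ be uniform on $[0,1]$, with $D,U,N$ independent. By (18) and convexity, $N+\epsilon UD$ converges to $N$ in total variation as $\epsilon\downarrow0$. Each $N+\epsilon UD$ has a density, so $N$ has one too. ∎

Thus, for noise with a density, the entropy and moment conditions in [1, Lemma 3] can be replaced by finiteness on a set of positive measure, which is also necessary. The Gaussian growth rate in (3) is likewise an upper bound to first order.

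**Corollary 2.** *In case a) of Theorem 2, as $\mathsf{snr}\to\infty$,*

$$I(X,N,\mathsf{snr})\le\tfrac12\log\mathsf{snr}+\log\log\mathsf{snr}+O(1). \tag{19}$$

*Proof:* For $b\ge1$, apply (6) with $A$ uniform on $[0,1]$, $R=b$ and $L=2b$. This gives $\mathcal I(b)-\log(1+\mathcal I(b))\le\log b+O(1)$. Hence $\mathcal I(b)=O(\log b)$, and substituting this back proves (19). ∎

## IV. Sharpness

### A. The logarithmic loss

The next example has bounded $X$ and $N$ and finite $h(N)$, so it meets the conditions of [1, Lemma 3]. Nevertheless, raising the SNR destroys an arbitrarily large amount of information.

**Theorem 3.** *For every $n\in\mathbb N$ there are independent bounded random variables $X$ and $N$, with $X$ equiprobable on $2^n$ points and $N$ having a bounded density, such that*

$$I(X,N,1)=n\log2, \tag{20}$$

$$I(X,N,\mathsf{snr})\le n\log2-\log(n+4)+2\qquad\text{for all }\mathsf{snr}\in\left[\tfrac94,\tfrac{25}4\right]. \tag{21}$$

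*Proof:* Appendix B. ∎

**Corollary 3.** *For $0\le I<\infty$, let*

$$\Gamma(I)=\sup\left\{\mathcal I(1)-\int_{3/2}^{5/2}\mathcal I(a)\,\mathrm da\right\}, \tag{22}$$

*where the supremum is over all independent real $X,N$ with $\mathcal I(1)\le I$. Then*

$$\log(1+I)-2\le\Gamma(I)\le\log(1+I)+7. \tag{23}$$

*Proof:* The upper bound is (6) with $b=1$, $R=3/2$ and $L=3$. For the lower bound, use Theorem 3 with $n=\lfloor I/\log2\rfloor$, noting that $n+4\ge1+I$. If $n=0$, take $X$ constant. ∎

**Remark 2.** The construction uses the branching argument by which Peres and Solomyak [11] obtained average projection length $O(1/n)$ for the $n$th generation of a random planar Cantor set. Their sets are not Cartesian products, so they do not give independent $X$ and $N$. For the four-corner Cantor set, which is a product, the estimate of Nazarov, Peres and Volberg [12] yields an average loss of $(\frac16-o(1))\log n$. We reach the coefficient one by fixing the input and randomizing only the support of the noise.

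### B. The exceptional SNRs

Define

$$\mathcal F(X,N)=\{\mathsf{snr}>0:I(X,N,\mathsf{snr})<\infty\}. \tag{24}$$

For Gaussian noise this set is empty or equal to $(0,\infty)$. In general, "almost every" in Theorem 2 cannot be replaced by "every", or by any bound below one on the dimension of the exceptional set.

**Theorem 4.** *In each of the following statements, $X$ and $N$ can be chosen independent and bounded, with $N$ having a density.*

*a) For every finite or countable set $C\subset(0,\infty)$, there are $X,N$ with $\mathcal F(X,N)=C$.*

*b) There are $X,N$ such that $\mathcal F(X,N)$ has Lebesgue measure zero, and its intersection with every nonempty open subinterval of $(0,\infty)$ has Hausdorff dimension one.*

*Proof:* Appendix C. ∎

For instance, the mutual information can be finite at $\mathsf{snr}=1$ and infinite at every other positive SNR, however small. By [1, Lemma 3], all these examples have $h(N)=-\infty$.

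**Remark 3.** Sensitivity to the arithmetic of the gains is familiar from interference channels [13]. Part a) combines the encoding of vectors in a real number, as in real interference alignment [14], with pulse-position signaling, as in [15]. Part b) uses a classical Diophantine construction of sets of large dimension.

Lower semicontinuity and Theorem 2 show that $\mathcal F(X,N)$ is either $(0,\infty)$ or a null $F_\sigma$ set. We have not determined which uncountable null $F_\sigma$ sets occur.

## Appendix A: Proof of Lemma 2

*Proof of (13):* Let $\pi_y(\mathrm dx')=f(y-ax')P(\mathrm dx')/p_a(y)$ be the conditional law of $X$ given $Y_a=y$. By (12),

$$W_a\mathrm e^{\imath_a}=\pi_{Y_a}\{x':x'\preceq X\}. \tag{25}$$

Lemma 1, applied conditionally on $Y_a$, gives

$$\mathbb E\left[\log\frac1{W_a}\right]\le \mathcal I(a)+\log(2\mathrm e). \tag{26}$$

Now average over $a$ and use $\log\frac1W\le\int\log\frac1{W_a}\,P_A(\mathrm da)$. The integrals can be interchanged because $\mathbb E[W_a]\le1$ bounds their negative parts. ∎

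*Proof of (14):* For $x'\ne x$, put $r=|x-x'|$ and $m(x,x')=P(B(x',3r/2))$. The ball $B(x',3r/2)$ contains the closed segment joining $x$ and $x'$. On each side of $x$, the points $x'$ for which this segment has mass at most $t$ form a set of mass at most $t$. Therefore

$$P\{x'\ne x:m(x,x')\le t\}\le2t,\qquad t\ge0. \tag{27}$$

For $k\ge0$ define

$$D_k(x)=\{x'\ne x:\ x'\preceq x,\ \ 2^{-k-1}<m(x,x')\le2^{-k}\}, \tag{28}$$

$$V_k=\int_{D_k(X)}\int\frac{f(N+a(X-x'))}{f(N)}\,P_A(\mathrm da)\,P(\mathrm dx'). \tag{29}$$

By (27), the points with $m(x,x')=0$ form a $P$-null set. Hence

$$W=P(\{X\})+\sum_{k\ge0}V_k. \tag{30}$$

We bound $V_k$ in two ways. First, (9), (27) and the independence of $X$ and $N$ give

$$\mathbb E[V_k]\le2^{1-k}. \tag{31}$$

For the second bound, we show that $k$ and $x'$ determine $r$ to within a factor of three. Let

$$\rho=\rho_k(x')=\sup\{v\ge0:P(B(x',v))\le2^{-k-1}\}<\infty. \tag{32}$$

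Suppose $x'\in D_k(x)$. The balls $B(x',r/2)$ and $B(x,r/2)$ are disjoint subsets of $B(x',3r/2)$, and by (11) the first is no heavier than the second. Thus

$$P(B(x',r/2))\le2^{-k-1}<P(B(x',3r/2)). \tag{33}$$

It follows that $\rho>0$ and $2\rho/3\le r\le2\rho$. Consequently $(A-b)(x-x')$ is supported in $[-2R\rho,2R\rho]$ and has a density bounded by $3L/(4R\rho)$. Neither bound depends on $x$.

Since $N+a(X-x')=Y_b-bx'+(a-b)(X-x')$, we obtain $V_kf(N)\le g_k(Y_b)$, where

$$g_k(y)=\int_{\rho_k(x')>0}\frac{3L}{4R\rho_k(x')}\int_{|u|\le2R\rho_k(x')}f(y-bx'+u)\,\mathrm du\,P(\mathrm dx'). \tag{34}$$

Integrating first in $y$ shows that $\int g_k\le3L$. Therefore

$$\mathbb E\left[V_k\mathrm e^{\imath_b}\right]\le\mathbb E\left[\frac{g_k(Y_b)}{p_b(Y_b)}\right]\le3L. \tag{35}$$

Hölder's inequality combines (31) and (35):

$$\mathbb E\left[V_k\mathrm e^{(1-s)\imath_b}\right]\le(3L)^{1-s}\,2^{(1-k)s}\le3L\,2^{-ks}. \tag{36}$$

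By (8), $P(\{X\})\le\min\{1,\mathrm e^{-\imath_b}\}\le \mathrm e^{-(1-s)\imath_b}$. Summing in (30) and using $1-2^{-s}\ge s/2$, we conclude that

$$\mathbb E\left[W\mathrm e^{(1-s)\imath_b}\right]\le1+\frac{6L}s\le\frac{7L}s. \tag{37}$$

∎

## Appendix B: Proof of Theorem 3

*Proof:* Put $m=3n$ and $r_k=(2m+3)^{-k}$. The input is

$$X=\sum_{k=1}^n\varepsilon_kr_k, \tag{38}$$

where the $\varepsilon_k$ are independent and equiprobable on $\{0,1\}$.

We build a random tree of intervals, starting from $[0,1)$ in generation $0$. Each interval $[z,z+r_{k-1})$ of generation $k-1$ independently draws a phase $\theta$, uniform on $\{0,\frac12,1,\frac32\}$. Its $m$ children are

$$\big[z+(2j+\theta)r_k,\ z+(2j+\theta+1)r_k\big),\qquad 0\le j<m. \tag{39}$$

Let $S$ be the union of the intervals of generation $n$. For every outcome of the phases,

$$|S|=\left(\frac m{2m+3}\right)^n=2^{-n}\left(1+\frac1{2n}\right)^{-n}\ge2^{-n}\mathrm e^{-1/2}. \tag{40}$$

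Fix $a\in[0,\frac52]$. For an interval $Q$ of generation $k$, let $T_Q$ be the set of points $v+a\sum_{j>k}e_jr_j$ with $v\in S\cap Q$ and $e_j\in\{0,1\}$. Then $T_Q=Q$ in generation $n$. For $Q$ of generation $k-1$,

$$T_Q=\bigcup_{Q'\text{ child of }Q}T_{Q'}\cup(T_{Q'}+ar_k). \tag{41}$$

The children in (39) end no later than $z+(2m+\frac12)r_k$, so they stay inside $Q$ after a shift by $ar_k$. By induction, $T_Q\subset Q$. Write $T=T_{[0,1)}$.

Number the finitely many equally likely outcomes of the phases by positive integers. Let $\omega$ be a uniformly chosen outcome, independent of $X$. Given $\omega$, let $N$ be uniform on $2\omega+S$. Then $Y_a\in2\omega+T\subset[2\omega,2\omega+1)$, so the output reveals $\omega$.

*The gain $a=1$.* The intervals (39) and their shifts by $r_k$ are pairwise disjoint. By (41), the output successively determines $\varepsilon_1,\dots,\varepsilon_n$, together with the intervals containing $N-2\omega$. This proves (20).

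*Gains $a\in[\frac32,\frac52]$.* Let $u_k=\sup_y\mathbb P\{y\in T_Q\}$ for an interval $Q$ of generation $k$ at a given position. This number does not depend on the position, and $u_n=1$.

Fix $y$ and an interval $Q$ of generation $k-1$. Extend the pattern (39) to all $j\in\mathbb Z$, and let $c\in\{0,1,2\}$ count how many of the points $y$ and $y-ar_k$ it covers. Each point is covered for exactly two of the four phases, so $\mathbb E[c]=1$.

Both points are covered when $(y-z)/r_k-\theta$ belongs, modulo $2$, to $[0,1)\cap[a-2,a-1)$. This is a half-open interval of length at least $\frac12$, so $\mathbb P\{c=2\}\ge\frac14$.

Since $a>1$, the two points cannot lie in the same child. Given $\theta$, different children have independent subtrees. Hence (41) gives

$$\mathbb P\{y\in T_Q\}\le\mathbb E\left[1-(1-u_k)^c\right]\le u_k-\tfrac14u_k^2. \tag{42}$$

The map $u\mapsto u-u^2/4$ is increasing on $[0,1]$, and sends $4/j$ to at most $4/(j+1)$. Thus $u_0\le4/(n+4)$, and $\mathbb E|T|\le4/(n+4)$. Finally,

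$$\begin{aligned}\mathcal I(a)&=h(Y_a|\omega)-\log|S| &&(43)\\ &\le\log\mathbb E|T|-\log|S| &&(44)\\ &\le n\log2-\log(n+4)+\log4+\tfrac12, &&(45)\end{aligned}$$

where

- (43): $\omega$ is a function of $Y_a$ and is independent of $X$;
- (44): by the support bound on differential entropy and Jensen's inequality;
- (45): by (40).

Since $\log4+\frac12<2$, (21) follows. ∎

## Appendix C: Proof of Theorem 4

We first combine a sequence of channels into one. Put $M_k=2^{4^{k^2}}$ for $k\ge1$.

**Lemma 3.** *For each $k$, let $X_k$ take at most $M_k$ values, and let $N_k$ be bounded, have a density, and be independent of $X_k$. Write $\mathcal I_k(a)=I(X_k;aX_k+N_k)$. Then there are independent bounded $X$ and $N$, with $N$ having a density, such that for every $a>0$,*

$$\mathcal I(a)<\infty\iff\sum_k\frac{\mathcal I_k(a)}{\log M_k}<\infty. \tag{46}$$

*Proof:* Take all the variables independent. Multiplying $X_k$ and $N_k$ by a common positive constant does not change $\mathcal I_k$. Choose these constants successively, small enough that $|X_k|,|N_k|\le1$ and

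$$I(X_k;aX_k+N_l)\le1\qquad\text{for }l<k,\ 0<a\le k. \tag{47}$$

This is possible by the continuity at zero in Theorem 2.

Let $K,K'$ be further independent indices with probabilities $w_k=\kappa\,2^{-k^2}$, where $\kappa$ normalizes the sum. Set $X=X_K$ and $N=N_{K'}$. The chain rule gives

$$\mathcal I(a)\le I(X;Y_a|K,K')+H(K),\qquad I(X;Y_a|K,K')\le \mathcal I(a)+H(K'). \tag{48}$$

Both entropies are finite. Hence $\mathcal I(a)$ is finite if and only if

$$\sum_{k,l}w_kw_l\,I(X_k;aX_k+N_l)<\infty. \tag{49}$$

The terms with $l<k$ have a finite sum, since (47) covers all but finitely many of them and each is finite.

Next, $w_k^2\log M_k=\kappa^2\log2$ and $\sum_{l>k}w_l\le4^{-k}w_k$. Bounding each mutual information by $\log M_k$ shows that the terms with $l>k$ also have a finite sum. The diagonal terms form a positive constant multiple of the series in (46). ∎

**Lemma 4.** *Let $F\subset(0,\infty)$ have at most $k$ elements, and let $M\ge3$ be an integer. There are independent finitely valued $X$ and $N$, with $X$ equiprobable on $M$ points, such that*

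$$\mathcal I(a)\le1+\log(k\log M),\qquad a\in F, \tag{50}$$

$$\mathcal I(a)\ge\log M-1,\qquad a\in(0,\infty)\setminus F. \tag{51}$$

*Proof:* If $F$ is empty, take $N=0$. Otherwise let $\mathbb K$ be the countable field generated by $F$, and choose real numbers $\xi_1,\dots,\xi_M$ that are algebraically independent over $\mathbb K$.

Put $\eta=1/\log M$. Let $Z_1,\dots,Z_M$ be i.i.d., equal to $0$ with probability $1-\eta$ and otherwise uniform on $F$. Let $J$ be independent and uniform on $\{1,\dots,M\}$. Define

$$X=\xi_J,\qquad N=\sum_{j=1}^MZ_j\xi_j. \tag{52}$$

For $a\in\mathbb K$, observing $Y_a$ is equivalent to observing the vector $V=Z+ae_J$, where $e_j$ is the $j$th unit vector.

*Case $a\in F$.* The event $\{Z_J=0\}$ is independent of $J$. Given this event and $J=j$, the law of $V$ is that of $Z$ conditioned on $Z_j=a$. Its relative entropy with respect to the law of $Z$ is at most $\log(k/\eta)$. Revealing whether $Z_J=0$ therefore gives

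$$\mathcal I(a)\le(1-\eta)\log\frac k\eta+\eta\log M, \tag{53}$$

which implies (50).

*Case $a\in\mathbb K\setminus F$, $a>0$.* If $V$ has a coordinate outside $F\cup\{0\}$, its index must be $J$. Such a coordinate exists whenever $Z_J=0$. Hence $H(J|Y_a)\le\eta\log M=1$.

*Case $a\notin\mathbb K$.* If two distinct indices $i,j$ can produce the same output, then $a(\xi_i-\xi_j)=\ell(\xi)$ for some linear form $\ell$ over $\mathbb K$. Suppose the same holds for a different unordered pair $i',j'$, with form $\ell'$. Algebraic independence gives the polynomial identity

$$(t_{i'}-t_{j'})\,\ell(t)=(t_i-t_j)\,\ell'(t). \tag{54}$$

Thus $t_i-t_j$ divides $\ell$, which forces $a\in\mathbb K$, a contradiction. At most one pair of indices can therefore be confused, and $H(J|Y_a)\le\log2<1$.

The last two cases prove (51). ∎

*Proof of Theorem 4 a):* Write $\{\sqrt c:c\in C\}$ as an increasing union of sets $F_k$, where $F_k$ has at most $k$ elements. Choose $\delta_k\downarrow0$ so that distinct points of $F_{k+1}$ are more than $2\delta_k$ apart. Define the compact sets

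$$G_k=\{a\in[1/k,k]:|a-v|\ge\delta_k\text{ for all }v\in F_k\}. \tag{55}$$

Apply Lemma 4 to $F_k$ and $M_k$. Then add to the noise an independent variable uniform on $[0,\epsilon_k]$, so that it has a density. Data processing preserves (50). The mutual information is jointly lower semicontinuous in the gain and in $\epsilon_k\ge0$. By (51) and compactness, a sufficiently small $\epsilon_k>0$ therefore gives a pair $(X_k,N_k)$ with

$$\mathcal I_k\le1+\log(k\log M_k)\ \text{ on }F_k,\qquad \mathcal I_k\ge\log M_k-2\ \text{ on }G_k. \tag{56}$$

Combine these pairs by Lemma 3. If $a^2\in C$, then $a\in F_k$ for all large $k$, and the series in (46) converges.

Conversely, if the series converges, then $a$ lies in only finitely many $G_k$. For all large $k$ there is then $v_k\in F_k$ with $|a-v_k|<\delta_k$. Since $v_k,v_{k+1}\in F_{k+1}$ are less than $2\delta_k$ apart, they coincide. Thus $v_k$ is eventually constant and equal to $a$, so $a^2\in C$. ∎

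*Proof of Theorem 4 b):* Put $\Delta_0=1$ and $\Delta_k=(q_k+1/M_k)^{-1}$, where the positive integers $q_k$ grow so fast that

$$\log\frac1{\Delta_k}\ge k\log\frac{M_k}{\Delta_{k-1}}. \tag{57}$$

Let $X_k$ be equiprobable on $\{0,\dots,M_k-1\}$. With $\Lambda_k=\lceil kM_k/\Delta_k\rceil$, let $N_k$ be uniform on

$$\bigcup_{j=0}^{\Lambda_k-1}\big[j\Delta_k,\ j\Delta_k+\Delta_k/M_k\big). \tag{58}$$

Combine these pairs by Lemma 3.

An integer $x$ is congruent to $x\Delta_k/M_k$ modulo $\Delta_k$. Hence $X_k+N_k$ determines $X_k$, and $\mathcal I_k(1)=\log M_k$. By (46), $\mathcal I(1)=\infty$, so Theorem 2 shows that $\mathcal F(X,N)$ is null.

Let $\lambda_k=\Delta_k/M_k^2$ and $E_k=\Delta_k\mathbb Z+[0,\lambda_k]$. If $a\in E_k\cap(0,k]$, then $aX_k+N_k$ is supported on at most $2\Lambda_k$ intervals of length $2\Delta_k/M_k$. Comparison with (58) gives $\mathcal I_k(a)\le\log4$. Consequently $\mathcal I(a)<\infty$ for every $a>0$ that belongs to $E_k$ for all large $k$.

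It remains to bound the dimension of this set of gains. We use the following standard estimate [16, Example 4.6]. In a nested construction of compact intervals, suppose each interval of level $k-1$ contains at least $m_k\ge2$ intervals of level $k$, separated by gaps of at least $\gamma_k$, where $\gamma_k$ is strictly decreasing. Then the limit set has Hausdorff dimension at least

$$\liminf_{k\to\infty}\frac{\log\prod_{j<k}m_j}{-\log(m_k\gamma_k)}. \tag{59}$$

Any nonempty open interval of positive gains contains a component of $E_{k_0}$ for all large $k_0$. Start the construction from such a component. For $k>k_0$, each component of $E_{k-1}$ contains at least $m_k=\lfloor\lambda_{k-1}/(2\Delta_k)\rfloor$ components of $E_k$, separated by at least $\gamma_k=\Delta_k/2$.

By (57), both $\log m_{k-1}$ and $-\log(m_k\gamma_k)$ equal $(1+o(1))\log(1/\Delta_{k-1})$. Hence (59) is at least one. The map $a\mapsto a^2$ is locally bi-Lipschitz on $(0,\infty)$, so the same conclusion holds for $\mathcal F(X,N)$. ∎

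## References

[1] Y. Wu and S. Verdú, "Functional properties of minimum mean-square error and mutual information," *IEEE Trans. Inf. Theory*, vol. 58, no. 3, 2012.

[2] D. Guo, S. Shamai (Shitz), and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[3] D. Guo, S. Shamai (Shitz), and S. Verdú, "The interplay between information and estimation measures," *Found. Trends Signal Process.*, vol. 6, no. 4, 2013.

[4] J. Fahs and I. Abou-Faycal, "On the finiteness of the capacity of continuous channels," *IEEE Trans. Commun.*, vol. 64, no. 1, 2016.

[5] E. Domanovitz and A. Khina, "Markovian continuity of the MMSE," arXiv:2504.14659, 2025.

[6] J. M. Marstrand, "Some fundamental geometrical properties of plane sets of fractional dimensions," *Proc. London Math. Soc.* (3), vol. 4, 1954.

[7] R. Kaufman, "On Hausdorff dimension of projections," *Mathematika*, vol. 15, 1968.

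[8] Y. Wu, S. Shamai (Shitz), and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inf. Theory*, vol. 61, no. 1, 2015.

[9] U. Niesen and M. A. Maddah-Ali, "Interference alignment: From degrees of freedom to constant-gap capacity approximations," *IEEE Trans. Inf. Theory*, vol. 59, no. 8, 2013.

[10] A. G. Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT," *IEEE Trans. Inf. Theory*, vol. 62, no. 10, 2016.

[11] Y. Peres and B. Solomyak, "How likely is Buffon's needle to fall near a planar Cantor set?" *Pacific J. Math.*, vol. 204, no. 2, 2002.

[12] F. Nazarov, Y. Peres, and A. Volberg, "The power law for the Buffon needle probability of the four-corner Cantor set," *St. Petersburg Math. J.*, vol. 22, no. 1, 2011.

[13] R. H. Etkin and E. Ordentlich, "The degrees-of-freedom of the $K$-user Gaussian interference channel is discontinuous at rational channel coefficients," *IEEE Trans. Inf. Theory*, vol. 55, no. 11, 2009.

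[14] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, vol. 60, no. 8, 2014.

[15] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, vol. 36, no. 5, 1990.

[16] K. Falconer, *Fractal Geometry: Mathematical Foundations and Applications*, 2nd ed. Chichester, U.K.: Wiley, 2003.
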